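# The Price of Outages: Treewidth and the Complexity of Contingency-Constrained Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far a small treewidth helps in solving the AC security-constrained optimal power flow (SCOPF) problem globally. We minimize the base-case cost on a network with $n$ buses and treewidth $\tau$, under limits common to all contingencies, and allow each constraint to be violated by $\varepsilon$. The data are normalized and bus degrees are at most $1/\varepsilon$. Let $B=(1/\varepsilon)^{O(\tau)}$. Without contingencies, a linear program (LP) of size $Bn$ is known to suffice. We show that running time and LP size $2^Bn$ suffice for the $N-1$ criterion, and that $(k+2)^{2^B}n$ suffices for the $N-k$ criterion. We then prove that, for each fixed $k\ge1$, these bounds are optimal up to the constant in the exponent of $B$, even if a 99% optimality guarantee is enough. The lower bounds hold for all algorithms under the Exponential Time Hypothesis, and unconditionally for LP relaxations whose feasible set does not depend on the costs. They hold at every fixed treewidth, including radial networks, and at every sufficiently small fixed tolerance. Thus the first outage adds one exponential, the second adds another, and further outages add none. For an arbitrary list of double outages, the problem is NP-hard on trees at a constant tolerance.

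## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest operating point that obeys the AC network equations and the equipment limits. Its semidefinite programming (SDP) relaxation often finds a global solution [1]. Nevertheless, OPF is NP-hard on trees [2] and strongly NP-hard in general [3]. System operators face the larger security-constrained problem (SCOPF), in which one dispatch must survive every outage in a prescribed family. The usual family is given by the $N-k$ criterion, which covers all outages of at most $k$ components. Practical methods are surveyed in [4].

Madani, Ashraphijuo and Lavaei [5] proposed treewidth as the structural property that makes SCOPF manageable. They proved that the SDP relaxation has a solution of rank at most the treewidth plus one, whatever the contingencies. By penalizing line losses, they obtained benchmark solutions with optimality guarantees of at least 99%. They also named two obstacles that separate SCOPF from OPF: the number of contingencies, and the extra non-convexity created by coupling them. A rank bound does not produce an operating point, so their work leaves open whether a small treewidth removes either obstacle.

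For OPF alone, Bienstock and Muñoz [6] showed that treewidth does give tractability. On networks of bounded degree and treewidth $\tau$, their LP of size $(1/\varepsilon)^{O(\tau)}n$ solves the problem with tolerance $\varepsilon$. With $c$ contingencies, each bus carries $O(c)$ variables and their bound becomes $(1/\varepsilon)^{O(c\tau)}n$. This is exponential in the size of the network already for the $N-1$ criterion.

In this paper, we settle the role of both obstacles for the model of Section II. Table I summarizes the results. For fixed $k$, $\tau$ and $\varepsilon$, the $N-k$ problem is solvable in linear time, although it may have on the order of $n^k$ contingencies. The coupling, however, costs one additional exponential for $k=1$ and two for $k\ge2$.

| Contingencies | Upper bound | Ruled out, with any factor $n^{O(1)}$ |
|---|---|---|
| None | $\varepsilon^{-O(\tau)}n$ [6] | |
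| $N-1$ | $2^{\varepsilon^{-O(\tau)}}n$ | $2^{\varepsilon^{-\gamma\tau}}$ |
| $N-k$, fixed $k\ge2$ | $2^{2^{\varepsilon^{-O(\tau)}}}n$ | $2^{2^{\varepsilon^{-\gamma\tau}}}$ |
| Arbitrary list of pairs | | every function of $\tau$ and $\varepsilon$ |

TABLE I: Running time and LP size. The constant $\gamma>0$ depends only on $k$. The lower bounds on time assume the Exponential Time Hypothesis.

The three levels have a simple explanation. A separator of the network can be in about $B$ distinguishable electrical states. A single outage can select any one of them, which lets about $B$ dispatch decisions interact across the separator. Two outages can confine the state to two disjoint subsets, which lets exponentially many decisions interact. Further outages only produce further subsets.

The proofs use several known ideas. The discretization follows [6]. After it, linear time with an unspecified dependence on the parameters is in the spirit of [7], [8], and the passage from dynamic programs to LPs appears in [9], [10]. Our two-state branch is a variant of the subset-sum gadget of [2]. Passing names through a small separator by means of set families underlies the lower bounds of [11], [12]. The paper [11] gives a triple-exponential bound for a $\Sigma_3^p$-complete problem, and [12] gives double-exponential bounds for problems in NP. For fixed $k$ and $\varepsilon$, discretized SCOPF is in NP. We know of no earlier triple-exponential treewidth lower bound for a natural problem in that class.

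All results concern the worst case. The hard networks are artificial, and the algorithms are not practical at the treewidths of the large systems in [5]. For SDP relaxations we prove a superpolynomial lower bound, which does not match the upper bound.

*Notations:* The symbol $\mathrm i$ is the imaginary unit, $(\cdot)^*$ is complex conjugation, and $\angle$ takes values in $(-\pi,\pi]$. We write $[L]=\{0,\dots,L-1\}$. Tree decompositions and treewidth are defined as in [5]. A vertex cover is identified with its indicator vector.

## II. PROBLEM FORMULATION

A network has buses $1,\dots,n$ and a set of lines. Parallel lines are allowed. The network is *radial* if merging parallel lines turns it into a tree. A line $e$ with ends $j,l$ and series admittance $y_e$ draws the power
$$S_{e,j}=V_j(V_j-V_l)^*y_e^*$$
from bus $j$. Each bus has a load $S_{D_j}$ and a generator with output $S_j=P_j+Q_j\mathrm i$. Lines and generators are called *components*, and a *contingency* is a set $F$ of components.

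A *state for $F$* consists of voltages and outputs such that, for all buses $j$ and lines $e=(j,l)\notin F$,
$$S_j-S_{D_j}=\sum_{e\ni j,\ e\notin F}S_{e,j},\tag{1a}$$
$$P_{j;\min}\le P_j\le P_{j;\max},\qquad Q_{j;\min}\le Q_j\le Q_{j;\max},\tag{1b}$$
$$V_{j;\min}\le|V_j|\le V_{j;\max},\tag{1c}$$
$$|\angle(V_jV_l^*)|\le\theta_{e;\max},\qquad |S_{e,j}|,\,|S_{e,l}|\le S_{e;\max}.\tag{1d}$$
If generator $j$ belongs to $F$, its limits in (1b) are replaced by zero. A *base state* is a state for $F=\emptyset$ and carries the superscript $0$. Its *dispatch* is $(P_1^0,\dots,P_n^0)$. Corrective action at each generator $j\notin F$ is restricted by
$$|P_j-P_j^0|\le\Delta P_j,\quad |Q_j-Q_j^0|\le\Delta Q_j,\quad \big||V_j|^2-|V_j^0|^2\big|\le\Delta V_j^2.\tag{2}$$
Output, flow and corrective limits may be infinite.

**Definition 1.** *A base state, or its dispatch, is **secure** if every prescribed contingency has a state satisfying (2). It is **$\varepsilon$-secure** if this holds when each real constraint in (1) and (2), including those of the base case, may be violated by $\varepsilon$.*

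**SCOPF problem:** Given convex functions $f_j$ on $\mathbb R$, minimize $\sum_jf_j(P_j^0)$ over secure base states. The optimal value is denoted by $f_{\rm opt}$.

This is the model of [5] with base-case costs, with limits that do not depend on the contingency, and with (2) waived at a failed generator. The contingencies are either listed or given by the **$N-k$ criterion**. In the latter case the input names a set of *vulnerable* components, and all its subsets of size at most $k$ are prescribed.

### A. Approximate solutions and convex relaxations

A tolerance is meaningful only after scaling. We assume that
$$|y_e|\le1,\qquad \tfrac12\le V_{j;\min}\le V_{j;\max}\le2,\qquad 0<\varepsilon\le\tfrac14,\qquad \deg(j)\le1/\varepsilon,\tag{3}$$
where the degree counts parallel lines. The last condition can always be met by decreasing $\varepsilon$. The input includes a tree decomposition of width at most $\tau$, where $\tau\ge1$, with $O(n)$ bags. In the upper bounds, an arithmetic operation, a constraint test at a given point, and a minimization of one $f_j$ over an interval each take unit time.

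**Definition 2.** *An algorithm solves SCOPF **with tolerance $\varepsilon$** if it returns an $\varepsilon$-secure base state of cost at most $f_{\rm opt}$, or correctly reports that no secure state exists. It does so **with a 99% guarantee** if, on instances with $f_{\rm opt}>0$, the cost bound is weakened to $f_{\rm opt}/0.99$.*

**Definition 3.** *A **relaxation** is a convex set $\mathcal K\subseteq\mathbb R^n$ that contains every secure dispatch. It has **LP size** $r$ if it is a linear image of a polyhedron with $r$ inequalities. It has **SDP size** $r$ if it is a linear image of an affine section of the $r\times r$ positive semidefinite cone. It is **$\varepsilon$-accurate** if*
$$\inf_{p\in\mathcal K}w^Tp\ \ge\ 0.99\,\inf\{w^Tp: p\text{ is an }\varepsilon\text{-secure dispatch}\}$$
*for every $w\ge0$ that makes the right side positive.*

The set $\mathcal K$ may depend on the network, the contingencies and $\varepsilon$, but not on the costs. The SDP relaxation of [5] is an example.

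## III. ALGORITHMS AND RELAXATIONS OF LINEAR SIZE

This section shows that contingencies can be handled without enumerating them.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds under (3), with $B=\varepsilon^{-C\tau}$. SCOPF can be solved with tolerance $\varepsilon$ in time $T$, and has a relaxation of LP size $T$ contained in the convex hull of the $\varepsilon$-secure dispatches, where:*

*i) $T=Bn$ if there are no contingencies.*

*ii) $T=2^{dB}n$ if every contingency is a single component or a connected set of lines, and each bus is touched by at most $d\ge1$ contingencies with several lines. In particular, $T=2^Bn$ for the $N-1$ criterion.*

*iii) $T=(k+2)^{2^B}n$ for the $N-k$ criterion, where $k$ may be part of the input.*

Part (i) is essentially the result of [6]. The proof occupies the rest of the section.

### A. Reduction to a finite problem

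Let $\delta=\varepsilon^2/100$ and $\Lambda=\delta(\mathbb Z+\mathbb Z\mathrm i)$. A *grid state* for $F$ has voltages in $\Lambda$ with magnitudes in $[1/4,3]$. Its outputs are $S_j=S_{D_j}+\sigma_j$, where $\sigma_j$ is the sum in (1a) after each term is rounded to $\Lambda$. A *grid solution* consists of grid states for the base case and all contingencies that satisfy (1b)–(1d) and (2) within $\varepsilon/2$.

**Lemma 1.** *Every secure dispatch is within $\varepsilon/8$, in each coordinate, of the dispatch of a grid solution. Conversely, every vector within $\varepsilon/8$ of the dispatch of a grid solution is an $\varepsilon$-secure dispatch.*

*Proof.* Round all voltages of a secure solution to $\Lambda$. Each product $V_jV_l^*$ moves by at most $5\delta$, and each angle difference by at most $8\delta$. Each flow moves by at most $10\delta$ before it is rounded, and by at most $11\delta$ afterwards. Each output therefore moves by at most $11\delta/\varepsilon<\varepsilon/8$. These bounds give a grid solution.

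Conversely, a grid solution violates (1a) by at most $\delta/\varepsilon$. Changing its dispatch by $\varepsilon/8$ increases any violation by at most $\varepsilon/8$. □

Convert the tree decomposition to a nice one [13, Ch. 7]. This is a rooted tree with $O(\tau n+n/\varepsilon)$ nodes, whose root and leaves have empty bags. Each non-leaf node introduces a bus, introduces a line between two buses of its bag, forgets a bus, or joins two children with the same bag. Each line is introduced once and each bus is forgotten once. A node *owns* the line that it introduces, or the generator of the bus that it forgets. Let $\mathcal A_t$ be the set of components owned in the subtree of $t$.

Let $\Omega_t$ be the set of assignments of a pair $(V_j,\sigma_j)$ to each bus in the bag of $t$. Here $V_j$ is a grid voltage and $\sigma_j\in\Lambda$ is a partial sum of rounded flows, so $|\sigma_j|\le19/\varepsilon$. Hence $|\Omega_t|\le B_0$ for some $B_0=\varepsilon^{-O(\tau)}$.

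Fix elements $\omega^0_t\in\Omega_t$ for all $t$, which will describe the base case. Consider a tuple consisting of $\omega_t\in\Omega_t$ and of $\omega_u\in\Omega_u$ for each child $u$ of $t$. Let the *status* $\phi\in\{0,1\}$ indicate whether the component owned by $t$ is out. The tuple is *legal* under the following conditions.

- At a leaf, there is no condition.
- If $t$ introduces bus $j$, then $\omega_t$ extends $\omega_u$ by a pair $(V_j,0)$.
- If $t$ introduces a line and $\phi=0$, then (1d) holds within $\varepsilon/2$, and $\omega_t$ arises by adding the two rounded flows to the sums at its ends. If $\phi=1$, then $\omega_t=\omega_u$.
- At a join, the voltages agree and the sums add.
- If $t$ forgets $j$, then $\omega_t$ is the restriction of $\omega_u$. The pair of $j$ in $\omega_u$ satisfies (1b), (1c) and (2) within $\varepsilon/2$, for the given status of the generator. The base values in (2) are read from $\omega_u^0$.

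A *run for $F$* is a choice of all $\omega_t$ that is legal at every node, with statuses given by $F$. We call $\omega^0$ a *base run* if it is itself a run for $\emptyset$. Runs are grid states with their partial sums recorded. A base run therefore extends to a grid solution exactly when every contingency has a run.

For sets $R_u\subseteq\Omega_u$, let $\Psi_t^\phi((R_u)_u)$ be the set of $\omega_t$ that form a legal tuple of status $\phi$ with some $\omega_u\in R_u$. Let $R_t(F)$ be the set of values of $\omega_t$ attained by runs for $F$ on the subtree of $t$. Then
$$R_t(F)=\Psi_t^\phi\big((R_u(F\cap\mathcal A_u))_u\big).\tag{4}$$

### B. Proof of Theorem 1

We attach a label, which includes $\omega_t^0$, to each node. A labeling is *valid* if it satisfies certain local conditions, each involving one node and its children. These conditions always require $\omega^0$ to be a base run. We design the remaining ones so that the base runs of valid labelings are exactly those of grid solutions. For Part (i), nothing more is needed.

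*Labels for Part (iii).* For $R\subseteq\Omega_t$, let $\pi_t(R)$ be the least size of a set $F\subseteq\mathcal A_t$ of vulnerable components with $R_t(F)=R$. Set $\pi_t(R)=\infty$ if there is no such set of size at most $k$. Outages in different subtrees can be chosen independently, so (4) gives
$$\pi_t(R)=\min\Big\{\phi+\sum_u\pi_u(R_u)\ :\ \Psi_t^\phi((R_u)_u)=R\Big\}.\tag{5}$$
Here values above $k$ are replaced by $\infty$, and $\phi=1$ is allowed only if $t$ owns a vulnerable component. All contingencies have runs exactly when $\pi_{\rm root}(\emptyset)=\infty$. We use the labels $(\omega_t^0,\pi_t)$ and impose (5) and this root condition. A node has at most $B_0(k+2)^{2^{B_0}}$ labels.

*Labels for Part (ii).* Let $I_t=R_t(\emptyset)$. Let $O_t$ be the set of $\omega_t$ that extend legally, without outages, to all nodes outside the subtree of $t$. These sets are uniquely determined by local conditions. First, $I_t=\Psi_t^0((I_u)_u)$ and $O_{\rm root}=\Omega_{\rm root}$. Second, for a child $u$ of $t$, we have $\omega_u\in O_u$ exactly when $\omega_u$ forms a legal tuple of status $0$ with some $\omega_t\in O_t$ and, if $u$ has a sibling $u'$, some $\omega_{u'}\in I_{u'}$.

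A nonempty contingency $F$ is *split* at $t$ if it meets both $\mathcal A_t$ and its complement. Its *top* is the lowest node with $F\subseteq\mathcal A_t$. Call the top and the nodes where $F$ is split *active*. They form a connected subtree, and no other node owns a component of $F$. Hence $F$ has a run exactly when there are consistent legal tuples at its active nodes such that

- the value at the top $t$ lies in $O_t$, and
- the value at each inactive child $u$ of an active node lies in $I_u$.

Only the values at split nodes are shared by two of these tuples. We let the label of $t$ consist of $\omega_t^0$, $I_t$, $O_t$, and one element of $\Omega_t$ for each contingency split at $t$. All the preceding requirements are then local.

A single component is never split. If a connected set of lines is split at $t$, it contains a line in $\mathcal A_t$ and a line outside $\mathcal A_t$ with a common bus. That bus lies in the bag of $t$. Thus at most $d(\tau+1)$ contingencies are split at $t$, and they can be found by counting their lines from the leaves upward. A node has at most $4^{B_0}B_0^{1+d(\tau+1)}$ labels.

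*Algorithm.* At the node that forgets $j$, charge the minimum of $f_j$ on the interval of radius $\varepsilon/8$ around the grid value of $P_j^0$. Dynamic programming finds a cheapest valid labeling, or finds that none exists. By Lemma 1, this solves SCOPF with tolerance $\varepsilon$. The work per node is polynomial in the bound on the number of labels, which gives the three running times.

*Relaxation.* Introduce a nonnegative variable for each node and each permitted tuple of labels on that node and its children. Require these variables to sum to one at each node. For each non-root node $u$, require the tuples at $u$ and at its parent to induce the same distribution on the label of $u$. Sampling labels from the root downward shows that every feasible point is a convex combination of valid labelings.

The grid dispatch is a linear function of these variables. Let $\mathcal K$ be the sum of the image of this function and the box $[-\varepsilon/8,\varepsilon/8]^n$. By Lemma 1, $\mathcal K$ contains every secure dispatch and lies in the convex hull of the $\varepsilon$-secure ones. Its LP size obeys the same bounds. □

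## IV. NETWORKS THAT ENCODE VERTEX COVERS

The goal of this section is to represent the vertex covers of an arbitrary graph as the secure dispatches of a network of small treewidth. The representation must withstand an error of $\varepsilon$ in every constraint, however large the network is.

### A. Simulation of discrete constraints

Let $L\ge8$. A *constraint system* $\Gamma$ has variables with domains contained in $[L]$. Each constraint lists the allowed tuples on at most five variables, and each variable occurs in at most two constraints. The *incidence graph* joins every constraint to its variables.

Some variables with domain $\{0,1\}$ are designated as *memory variables*, and some others as *triggers*. Let $\mathcal T$ be a family of sets of triggers with $\emptyset\in\mathcal T$. A binary vector $x$ is *safe* if, for every $T\in\mathcal T$, the system has a solution in which the memory variables equal $x$ and all triggers in $T$ equal $1$.

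**Lemma 2.** *Let $h=1/(20L)$ and $\eta=L^{-C_0}$, where $C_0$ is a sufficiently large absolute integer. By attaching trees to the incidence graph of $\Gamma$, one can construct a network with degrees at most $L^5+5$, admittances $|y_e|\le1$ and voltage limits in $[0.95,1]$. It has a **meter** bus for each memory variable and a **fuse** line for each trigger. If the contingencies are the sets of fuses given by $\mathcal T$, then:*

*i) For every safe $x$, some secure base state has active outputs $hx$ at the meters.*

*ii) The meter outputs of every $\eta$-secure base state are within $h/1000$ of $hx$ in each coordinate, for some safe $x$.*

*Proof.* Add to $\Gamma$ a unary constraint for each variable, stating its domain. Put
$$K=2L^5,\qquad\kappa=h/K,\qquad s=7/25.$$
For a tuple $\rho=(\rho_0,\rho_1,\dots)$, write $\langle\rho\rangle=\sum_i\rho_iL^i$. If $\rho$ has at most five entries, all in $[L]$, then $\langle\rho\rangle<K/2$. A *link* is a line with a real positive admittance and angle limit zero. All loads are zero. Unless stated otherwise, voltage magnitudes are fixed at $1$, and output, flow and corrective limits are infinite.

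**Network construction:**

1. For each variable $u$, create a bus with $1-h(L-1)\le|V_u|\le1$. Its *value* is $z_u=(1-|V_u|)/h$.
2. For each constraint, with variables $u_0,u_1,\dots$ and allowed set $R$, create a bus $c$. Join $c$ to $u_i$ by a link of admittance $L^i/K$. Fix
$$P_c=\kappa K-\frac\kappa2\sum_{\rho\in R}(K-\langle\rho\rangle).$$
3. For each $\rho\in R$, attach a leaf to $c$ by a line with admittance $-b_\rho\mathrm i$ and angle limit $30^\circ$, where $b_\rho=\kappa(K-\langle\rho\rangle)/(2s)$. Fix the reactive output of the leaf at $b_\rho/25$. Note that $h/2\le b_\rho\le2h$.
4. Attach a meter to each memory variable by a link of admittance $1$. Set $\Delta P=0$ at the meter.
5. Attach a bus with $P_{\min}=h$ to each trigger by a link of admittance $1$. Join this bus by a second link of admittance $1$, the fuse, to a leaf with voltage magnitude $1-h$.

In an exact state, a link of admittance $g$ from a bus of magnitude $1$ to variable $u$ draws the active power $ghz_u$. The reactive output of a leaf in Step 3 forces the cosine of the line angle to be $24/25$. That line therefore draws from $c$ the active power
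$$\pm b_\rho s=\kappa(K-\langle\rho\rangle)(\beta_\rho-\tfrac12),\qquad\beta_\rho\in\{0,1\},$$
and either sign is available. The active balance at $c$ becomes
$$\langle z\rangle+\sum_{\rho\in R}\beta_\rho(K-\langle\rho\rangle)=K,\tag{6}$$
where $z=(z_{u_0},z_{u_1},\dots)$.

For Part (i), take a solution of $\Gamma$ for each $T\in\mathcal T$. Give the variable buses its values, and give angle zero to all buses except the leaves of Step 3. Set $\beta_\rho=1$ exactly for $\rho=z$. Then (6) holds, and the meter outputs are $hx$ in every contingency. A bus of Step 5 exports at least $h$, through its fuse if the fuse is intact and through its trigger otherwise.

For Part (ii), consider any of the states witnessing $\eta$-security. All implicit constants below are absolute. Each link flow above now equals $ghz_u+O(\eta)$. Consider a leaf $\ell$ of Step 3, and write $b=b_\rho$. The flow from the leaf is $P+Q\mathrm i=b\mathrm i(|V_\ell|^2-V_\ell V_c^*)$, with $Q=b/25+O(\eta)$. Since $\eta\le b\le1$,
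$$P^2=b^2|V_\ell|^2|V_c|^2-(b|V_\ell|^2-Q)^2=b^2s^2+O(b\eta).$$
Thus $P=\pm bs+O(\eta)$, and the opposite active flow appears at $c$ because the line is lossless. At most $L^5+5$ lines meet $c$, and $1/\kappa=40L^6$. Hence (6) holds for some binary $\beta$ with error $O(L^{11}\eta)$.

Apply this first to the unary constraints. Each $z_u$ is within $O(L^{11}\eta)$ of an integer $\hat z_u$, and the voltage limits give $\hat z_u\in[L]$. For an arbitrary constraint, replacing $z$ by $\hat z$ leaves an error $O(L^{15}\eta)$ in (6). This is less than $1$ when $C_0$ is large, so (6) holds exactly for $\hat z$.

The left side of (6) is below $K$ if no $\beta_\rho$ equals $1$, and above $K$ if at least two do. Exactly one of them therefore equals $1$, and the tuple $\hat z$ equals the corresponding $\rho\in R$. Consequently $\hat z$ solves $\Gamma$.

A meter has output $h(\hat z_u+O(L^{11}\eta))$, which is within $h/1000$ of $h\hat z_u$. Its output changes by at most $\eta$ from the base case, so all states encode the same memory vector $x$. Finally, if the fuse of trigger $u$ is out, Step 5 gives $hz_u\ge h-O(\eta)$, and so $\hat z_u=1$. Therefore $x$ is safe. □

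### B. Broadcasting a choice through a narrow network

Let $Z$ be a finite set. A *rule* is a triple $(\xi,\varphi,a)$, where $\xi$ is a memory variable or the constant $0$, $\varphi$ is a trigger or the constant $1$, and $a\in Z$. The rule *forbids* $a$ when $\xi=0$ and $\varphi=1$. A sequence of rules is *sorted* if the rules mentioning any given memory variable or trigger are consecutive.

**Lemma 3.** *Consider a sorted sequence of $p$ rules, and integers $q\ge2$ and $\tau\ge1$ with $q^\tau\ge|Z|$. There is a constraint system with $L=4q$ and at most $\tau q^\tau p$ constraints that has a solution, for given values of the memory variables and triggers, exactly when some element of $Z$ is not forbidden. Its incidence graph has treewidth at most $\tau$ and is a tree if $\tau=1$.*

*Proof.* Choose a surjection $[q]^\tau\to Z$ and replace each rule by consecutive copies, one for each preimage of its element. We may then assume $Z=[q]^\tau$.

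Arrange constraints in a grid with $\tau$ rows and one column per rule. Place a variable between every two adjacent constraints, and one at each end of every row. A horizontal variable holds a digit in $[q]$. Each constraint requires its left and right digits to agree, so that all columns see the same word $a'\in[q]^\tau$.

Horizontal variables in the first row hold two more bits. Consider the column of a rule $(\xi,\varphi,a)$. Its first constraint sets the two bits on its right to the values of $\xi$ and $\varphi$. A constant is imposed directly. A memory variable or trigger is read directly in the first column that mentions it, and is copied from the left in later ones. This is possible because the sequence is sorted.

Vertical variables are bits. The bit below row $j$ is required to equal $1$ exactly when $\xi=0$, $\varphi=1$, and the first $j$ digits of $a'$ and $a$ agree. The first constraint of the column computes this from its own variables. Each later constraint computes it from its digit and the bit above. The last constraint has no bit below it and instead requires the result to be $0$. Hence a column is satisfiable exactly when its rule does not forbid $a'$.

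Each constraint has at most five variables, and each variable occurs in at most two constraints. The incidence graph is a subdivided grid with $\tau$ rows, with pendant vertices attached. It is a tree for $\tau=1$. For $\tau\ge2$, sweeping the grid one vertex at a time gives a decomposition of width $\tau$, and each subdivision needs only a bag of size three. □

### C. Vertex covers as secure dispatches

Define
$$\zeta_1(m)=m+1,\qquad \zeta_k(m)=2^{2^{k-1}}\lceil2\log_2m\rceil^{k-1}\quad(k\ge2).$$
The drop from linear to polylogarithmic growth is the source of the additional exponential for $k\ge2$.

**Theorem 2.** *For each $k\ge1$ there is an integer $C_k$ with the following property. Let $\mathcal H$ be a graph with $m$ vertices, none isolated. Let $\tau\ge1$, $q\ge2$ and $\varepsilon$ satisfy*
$$q^\tau\ge\zeta_k(m),\qquad\varepsilon\le(4q)^{-C_k}.\tag{7}$$
*In time polynomial in $m$ and $q^\tau$, one can construct an $N-k$ instance that satisfies (3), has treewidth at most $\tau$, and is radial if $\tau=1$. It has one meter for each vertex of $\mathcal H$, and with $h=1/(80q)$:*

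*i) For every vertex cover $x$, some secure base state has meter outputs $hx$.*

*ii) The meter outputs of every $\varepsilon$-secure base state are within $h/1000$ of $hx$ in each coordinate, for some vertex cover $x$.*

*Only lines are vulnerable. One may require either that there are no parallel lines, or that all lines are vulnerable.*

*Moreover, for an absolute constant $\varepsilon=\varepsilon_0$, properties (i) and (ii) can be obtained in polynomial time on a tree without parallel lines, using an explicit list of double line outages.*

*Proof.* Introduce a memory variable $x_v$ for each vertex $v$. We give three sorted sequences of rules whose safe vectors are exactly the vertex covers. Setting more triggers to $1$ only forbids more elements. In testing a set $T$, we may therefore set all triggers outside $T$ to $0$.

*Single outages.* Let $Z$ consist of the vertices and one extra symbol $\star$. Introduce a trigger $t_e$ for each edge $e$. Use the rules $(x_v,1,v)$ for all vertices $v$. Follow them, edge by edge, with the rules $(0,t_e,a)$ for all $a\in Z$ that are not ends of $e$.

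For $T=\emptyset$, the symbol $\star$ is not forbidden. For $T=\{t_e\}$, the elements that are not forbidden are exactly the ends $v$ of $e$ with $x_v=1$. Hence $x$ is safe exactly when it is a vertex cover.

*At most $k$ outages, where $k\ge2$.* A *selector* is a map that chooses one end of each edge. We need a small family $Z$ of selectors that realizes every choice on every set of at most $k$ edges. Such families are classical [14], and the following one suffices.

Give the edges distinct binary names of length $\lceil2\log_2m\rceil$, and number the ends of each edge $0$ and $1$. A member of $Z$ is specified by $k-1$ positions and a Boolean function of $k-1$ bits. It selects an end by applying the function to the name of the edge at those positions. Any $k$ distinct names are distinguished by $k-1$ positions [15], since a position separating two names that still agree increases the number of classes. So this family has the required property, and it has at most $\zeta_k(m)$ members.

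Introduce a trigger $t_{e,v}$ for each edge $e$ and each end $v$ of $e$. Use the rules
$$(x_v,\ t_{e,v},\ a)\qquad\text{for all }a\in Z\text{ with }a(e)=v,\tag{8}$$
sorted first by $v$ and then by $e$.

Suppose that $x$ is a cover and $|T|\le k$. Some selector chooses an end in the cover on every edge involved in $T$, and no rule forbids this selector. Conversely, if the edge $e=uv$ is uncovered, then $T=\{t_{e,u},t_{e,v}\}$ forbids every selector.

*Listed pairs.* Let $Z$ consist of two selectors that disagree on every edge. Use the rules (8), and list only the pairs $\{t_{e,u},t_{e,v}\}$ for edges $e=uv$. Each pair involves a single edge, so the same argument applies. Here we may take $q=2$ and $\tau=1$.

Now apply Lemmas 3 and 2 with $L=4q$. For the $N-k$ criterion, declare exactly the fuses vulnerable. Attaching trees does not increase the treewidth beyond $\tau$. If $\varepsilon\le\min\{\eta,1/(L^5+5)\}$, this proves every assertion about networks without parallel lines.

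It remains to make all lines vulnerable. Replace each line other than a fuse by $M=\lceil4k/\eta\rceil$ parallel lines, each with $1/M$ times its admittance. Widen every finite limit by $\eta/2$.

For (i), let $F$ be any set of at most $k$ lines. Use the voltages that Lemma 2 assigns to the set of fuses in $F$, and recompute the outputs from (1a). Each parallel line carries at most $2/M$, so each output changes by at most $2k/M\le\eta/2$. The widened limits absorb this change.

For (ii), let $\varepsilon\le\eta/2$. An $\varepsilon$-secure state of the new network is an $\eta$-secure state of the old one, since contingencies consisting of fuses are still prescribed. Finally, the degrees are at most $M(L^5+5)$. A sufficiently large $C_k$ makes this at most $1/\varepsilon$ and ensures $\varepsilon\le\eta/2$. □

## V. LOWER BOUNDS

Fix $k\ge1$ and put $\varepsilon_k=8^{-C_k}$. Define
$$E_1(b)=2^b,\qquad E_k(b)=2^{2^b}\quad(k\ge2).$$
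We consider two regimes. In the first, $\tau\ge1$ is fixed arbitrarily and $\varepsilon$ varies. In the second, $\varepsilon\le\varepsilon_k$ is fixed arbitrarily and $\tau$ varies.

**Lemma 4.** *In either regime, for all large $m$, the remaining parameters can be chosen to satisfy (7) so that the size of the instance and $\varepsilon^{-\tau}$ are polynomial in $m$, and $\varepsilon^{-\tau}\to\infty$. Moreover, for every $\beta>0$ there is $\gamma>0$, depending only on $k$ and $\beta$, such that for all large $m$,*
$$E_k(\varepsilon^{-\gamma\tau})\le2^{m^\beta}.\tag{9}$$

*Proof.* Write $\zeta=\zeta_k(m)$, which tends to infinity. If $\tau$ is fixed, take $q=\lceil\zeta^{1/\tau}\rceil$ and $\varepsilon=(4q)^{-C_k}$. Then $\varepsilon^{-\tau}\le(8^\tau\zeta)^{C_k}$.

If $\varepsilon$ is fixed, take the largest $q$ with $(4q)^{C_k}\le1/\varepsilon$, and put $\tau=\lceil\log_q\zeta\rceil$. Since $q\ge2$, we have $1/\varepsilon<(4q+4)^{C_k}\le q^{4C_k}$. Thus $\varepsilon^{-\tau}\le(q\zeta)^{4C_k}$.

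In both cases, for large $m$,
$$\zeta\le q^\tau\le\varepsilon^{-\tau}\le\zeta^{5C_k}.$$
This proves the first assertion. For $k=1$, inequality (9) follows if $5C_1\gamma<\beta$. For $k\ge2$, choose $\gamma$ with $5C_k(k-1)\gamma\le1/2$. Then $\varepsilon^{-\gamma\tau}=O(\sqrt{\log m})$, which gives (9). □

We also use the standard graph of a 3-CNF formula $\Phi$. It has one vertex for each occurrence of a literal, a triangle for each clause, and an edge between any two complementary literals. Give the clauses nonnegative weights with sum $1$, and give each vertex the weight $w_v$ of its clause. Let $\operatorname{opt}(\Phi)$ be the largest weight of simultaneously satisfiable clauses.

An independent set selects consistent literals from distinct clauses. The least weight of a vertex cover is therefore $3-\operatorname{opt}(\Phi)$. In the network of Theorem 2, charge the cost $w_vP/h$ at the meter of $v$ and no cost elsewhere. Since $\sum_vw_v=3$, that theorem gives
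$$f_{\rm opt}\le3-\operatorname{opt}(\Phi),\qquad\text{cost of every }\varepsilon\text{-secure state}\ \ge\ 2.997-\operatorname{opt}(\Phi).\tag{10}$$

### A. Running time

The Exponential Time Hypothesis (ETH) [16] implies that 3-SAT with $\nu$ variables cannot be decided in time $2^{o(\nu)}$. Håstad [17] gave a polynomial-time reduction from 3-SAT to distinguishing 3-CNF formulas with $\operatorname{opt}(\Phi)=1$ from those with $\operatorname{opt}(\Phi)\le0.9$, where the clauses have equal weights.

**Theorem 3.** *Assume ETH. For each $k\ge1$ there is $\gamma>0$ such that, in either regime, no algorithm solves $N-k$ SCOPF with tolerance $\varepsilon$ and a 99% guarantee in time*
$$E_k(\varepsilon^{-\gamma\tau})\,n^{O(1)}.$$

*Proof.* Apply Håstad's reduction to a formula with $\nu$ variables. The graph of the resulting formula $\Phi$ has $m\le\nu^D$ vertices, for an absolute constant $D$. Build the instance of Theorem 2 with the parameters of Lemma 4.

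If $\operatorname{opt}(\Phi)=1$, then by (10) the algorithm returns a state of cost at most $2/0.99<2.03$. If $\operatorname{opt}(\Phi)\le0.9$, every state that it may return costs at least $2.097$. So the algorithm decides the original formula. Taking $\beta=1/(2D)$ in (9) bounds the total time by $2^{\sqrt\nu}\nu^{O(1)}$, which contradicts ETH. □

The same reduction has polynomial $1/\varepsilon$ when $k=\tau=1$, and constant $\varepsilon$ for listed pairs. This gives two consequences that do not need ETH.

**Corollary 1.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm solves $N-1$ SCOPF on radial networks with tolerance $\varepsilon$ and a 99% guarantee in time polynomial in $n$ and $1/\varepsilon$.*

**Corollary 2.** *For an explicit list of double line outages, solving SCOPF with the constant tolerance $\varepsilon_0$ and a 99% guarantee is NP-hard on trees of bounded degree.*

By contrast, Theorem 1 protects such a tree against *all* double outages in linear time, at any fixed tolerance.

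### B. Size of conic relaxations

We use the following known bounds. Let $\mathcal Q$ be a convex set that contains a point $x(\alpha)$ for each assignment $\alpha$ of $\nu$ Boolean variables. Suppose that each 3-CNF formula $\Phi$ on these variables has an affine function $\ell_\Phi$ such that $\ell_\Phi(x(\alpha))$ is the fraction of its clauses satisfied by $\alpha$, and
$$\sup_{\mathcal Q}\ell_\Phi\le\operatorname{opt}(\Phi)+0.04.\tag{11}$$
Since $\operatorname{opt}(\Phi)\ge1/2$, the integrality gap is at most $1.08<8/7$. Hence the LP size of $\mathcal Q$ is at least $2^{\nu^{\Omega(1)}}$ [18, Cor. 1.3]. Its SDP size is at least $\nu^{\Omega(\log\nu/\log\log\nu)}$ [19, Thm. 1.5 and Prop. 1.13].

**Theorem 4.** *For each $k\ge1$ there is $\gamma>0$ such that, in either regime, there is a sequence of $N-k$ instances with $\varepsilon^{-\tau}\to\infty$ on which:*

*i) Every $\varepsilon$-accurate relaxation has LP size at least $E_k(\varepsilon^{-\gamma\tau})\,n^{\omega(1)}$.*

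*ii) Every $\varepsilon$-accurate relaxation has SDP size at least $(n\,\varepsilon^{-\tau})^{\omega(1)}$.*

*There is also a sequence of trees with listed double outages on which every $\varepsilon_0$-accurate relaxation has LP size $2^{n^{\Omega(1)}}$ and SDP size $n^{\omega(1)}$. No complexity assumption is needed.*

*Proof.* Let $\mathcal H$ be the graph of the formula that contains all $8\nu^3$ ordered triples of literals as clauses. It has $m=24\nu^3$ vertices. Apply Theorem 2, using Lemma 4 for the $N-k$ instances. Every formula $\Phi$ on $\nu$ variables is then represented on this one network by a choice of clause weights.

Let $\mathcal K$ be an $\varepsilon$-accurate relaxation. Project it onto the meters, divide by $h$, and intersect with $[0,1]^m$. Call the result $\mathcal Q$. Its size exceeds that of $\mathcal K$ by at most $2m$.

For an assignment $\alpha$, select the first true literal of every satisfied clause. These vertices form an independent set. Let $x(\alpha)$ be the complementary vertex cover, which belongs to $\mathcal Q$ by Theorem 2(i). At $x(\alpha)$, the function
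$$\ell_\Phi(x)=3-\sum_vw_vx_v$$
equals the fraction of the clauses of $\Phi$ satisfied by $\alpha$. By accuracy and (10),
$$\sup_{\mathcal Q}\ell_\Phi\le3-0.99\,(2.997-\operatorname{opt}(\Phi))\le\operatorname{opt}(\Phi)+0.04.$$

Thus (11) holds. For some absolute $\beta>0$ and all large $m$, the LP size of $\mathcal K$ is at least $2^{m^{2\beta}}$, and its SDP size is $m^{\omega(1)}$. Both $n$ and $\varepsilon^{-\tau}$ are polynomial in $m$. Together with (9), this proves all the assertions. □

In particular, the SDP relaxation of [5] cannot always certify 99% optimality on trees, although it has a solution of rank at most two there. Neither can any cost-independent strengthening of polynomial size.

The proof transfers any SDP size lower bound for (11). A bound of the form $2^{\nu^{\Omega(1)}}$ would extend Part (i) to SDP relaxations. Exponential SDP lower bounds for constraint satisfaction are the subject of the recent preprint [20], on which our results do not rely.

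## VI. CONCLUSIONS

This paper determines the dependence of approximate global SCOPF on treewidth and tolerance, for base-case costs, common limits and normalized data. When both parameters are fixed, every fixed $N-k$ criterion admits a linear-time algorithm and an LP of linear size. The dependence on treewidth is double-exponential for $k=1$ and triple-exponential for every fixed $k\ge2$. These forms are optimal for algorithms under ETH, and unconditionally for cost-independent LP relaxations. For arbitrary lists of contingencies, even trees are hard.

A small treewidth therefore removes the obstacle of the number of $N-k$ contingencies, but not the obstacle of their coupling. A general guarantee for the penalization method of [5] would have to use properties of real networks beyond their treewidth.
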